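# On the Price of Independence in Column-Row Parallel Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel column-row method of Campagna, Kutzkov and Pagh, a hash function assigns output entries to $K$ processors, and each processor finds its share of a sparse $t\times t$ outer product in expected time $O(t+t^2/K)$. The function is additive, so it is never 4-wise independent. We ask what more independence costs.

For fixed $k\ge4$ and $\varepsilon>0$, and for $t$ known in advance, we construct a function that is $k$-wise independent up to a factor $1\pm\varepsilon$ and gives expected time $O(t^{2-1/m}+t^2/K)$. Here $m$ is the largest 2-density of a bipartite graph with at most $k$ edges. For matrices of large enough dimension this is optimal among *matching algorithms*, which attach input-independent keys to rows and columns and inspect the pairs whose keys agree.

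If one function must serve all $t$, matching algorithms lose a further unbounded factor. We determine it by a convergence test, for all $k$ outside the sparse sequence $11,28,53,\dots$ For $k=4$, the overhead $t^{4/3}\log^\gamma t$ is attainable exactly when $\gamma>1/3$. Under *exact* 4-wise independence and in large dimension, matching algorithms give no asymptotic speedup. In contrast, fast matrix multiplication handles the standard, exactly $k$-wise independent polynomial over a binary field in expected time $\tilde O(t^{2-\Omega(1/\log(Ck))}+t^2/K)$ when the dimension is at most $t^C$.

## 1 Introduction

A product of sparse matrices is a sum of sparse outer products, and it can be far larger than its factors. Campagna, Kutzkov and Pagh [CKP] showed how to spread it over processors that all see the input and never communicate. Their algorithm CRoP gives entry $(i,j)$ to the processor responsible for the value
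$$h(i,j)=(h_a(i)+h_b(j))\bmod\kappa .$$
When an outer product with support $A\times B$ arrives, a processor sorts $A$ and $B$ by hash value and reads off its own entries without looking at the others. We call this task *cropping*. For $|A|=|B|=t$ the speedup is linear for up to $t$ processors.

The structure that makes cropping fast also limits the randomness of the assignment, since three corners of a $2\times2$ submatrix determine the fourth. All four receive a given value with probability $\kappa^{-3}$, where independence would give $\kappa^{-4}$. A bucket therefore contains $\kappa$ times too many 4-cycles in expectation, and analyses that assume 4-wise independence do not apply to it.

In most uses of hashing, passing from pairwise to $k$-wise independence costs a constant factor. We show that for cropping by the matching of keys, which is how CRoP works, it costs a polynomial factor in large dimension, and we find that factor. For example, with approximate 4-wise or 5-wise independence, linear speedup is possible for up to $\Theta(t^{2/3})$ processors and no further. We also show that algebraic algorithms do better when $k$ is large or the independence must be exact.

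## 2 Background

**Consistent processing of outer products.** Amossen, Campagna and Pagh [ACP] used additive hashing to estimate the number of nonzero entries in a matrix product. It was applied to parallelization in [CKP] and extended from pairs to larger subsets by Kutzkov and Pagh [KP]. All three papers guarantee pairwise independence. We are not aware of work on cropping with independence above three.

**Independence.** With fully random $h_a$ and $h_b$, additive hashing is a form of simple tabulation. Simple tabulation is only 3-wise independent, but its bucket loads are strongly concentrated when there are many buckets [PT, AKKRT]. Our subject is the joint distribution of the entries, which concentration does not control. Fast constructions of more independent functions [Sie, TZ, BIR] reduce the time per entry, which still leaves $t^2$ evaluations per outer product.

**Related models and tools.** Our matching algorithms resemble the list-of-points data structures for near neighbor search [ALRW] and Erickson's partitioning algorithms for Hopcroft's problem [E], where the exponent $4/3$ also appears. Those lower bounds concern a given geometric relation, whereas ours must hold for any hash function the designer chooses. That sums of random vertex labels are independent on a forest is a standard tool in hashing, see e.g. [DW]. The 2-density is familiar from thresholds in random graphs [RR].

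## 3 Overview of contributions

**Approximate independence.** We combine the two schemes compared in [CKP]: a grid of blocks, as in Cannon's algorithm [Ca], and additive hashing. Every block gets its own additive function, and later bits of the hash value use finer grids. Finer grids destroy more dependencies but require more keys.

**Lower bounds.** A cheap matching algorithm forces a bucket to be dense inside small rectangles. Convexity, as in the Kővári–Sós–Turán argument [KST], then produces more copies of a small graph than independence allows. Hardy's inequality lets us add up the contributions of different input sizes, although their rectangles may be unrelated. The resulting logarithm is analogous to the one in Córdoba's Kakeya estimate [Cór].

Our results for $n\times n$ matrices are as follows.

- We give approximately $k$-wise independent functions with cropping overhead $t^{2-1/m}$ for a known $t$, and with a slowly growing extra factor for all $t$ at once (Theorem 1).
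- For matching algorithms and $n\ge\kappa^k$, the first bound is optimal for every $k\ge4$. The second is optimal unless $k=4q^2+5q+2$ for an integer $q\ge1$ (Theorem 2 and Corollary 1).
- For exact 4-wise independence and $n\ge\kappa^2t^4$, matching algorithms have cost $\Omega(t^2)$ (Theorem 3).
- For fixed $k$ and $n$ polynomial in $t$, an algebraic algorithm crops an exactly $k$-wise independent function with subquadratic overhead (Theorem 4).

We prove no lower bound for unrestricted algorithms.

## 4 Preliminaries

**Notation.** Let $[n]=\{0,\dots,n-1\}$. Logarithms are binary. Hash functions map $[n]^2$ to $[\kappa]$, where $\kappa=2^w$, and their values are read as $w$-bit strings, most significant bit first. We view a set of entries as a bipartite graph on its rows and columns.

A random function $h$ is *$(k,\varepsilon)$-independent* if every set $Z$ of at most $k$ entries takes every assignment of values with probability in $[(1-\varepsilon)\kappa^{-|Z|},(1+\varepsilon)\kappa^{-|Z|}]$. The case $\varepsilon=0$ is exact $k$-wise independence. Since the error is multiplicative, the expected number of copies of any graph with at most $k$ edges in a bucket is correct up to a factor $1\pm\varepsilon$.

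We use a RAM with words of $\Theta(\log(n\kappa))$ bits. For fixed $k$, a $k$-wise independent function on $O(1)$ words takes constant space and evaluation time [WC, D]. Until Section 7, hidden constants may depend on $k$, $\varepsilon$ and the function $f$ introduced below, but not on $n$, $\kappa$ or $t$.

**Cropping.** The input consists of sets $A,B\subseteq[n]$ of size at most $t\le n$ and a nonempty interval $I\subseteq[\kappa]$, all chosen independently of $h$. The output is $\{(i,j)\in A\times B:h(i,j)\in I\}$. We write $p=|I|/\kappa$. If $K\le\kappa$ processors share the range evenly, then $p=\Theta(1/K)$.

**Matching algorithms.** For lower bounds it suffices to consider one value $c\in[\kappa]$. A *matching algorithm* gives each row $i$ a finite set of keys $U(i)$ and each column $j$ a finite set of keys $V(j)$, such that
$$h(i,j)=c\quad\Longrightarrow\quad U(i)\cap V(j)\ne\emptyset .$$
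The keys may depend arbitrarily on $h$, $c$, $t$ and random coins, but not on $A$ and $B$. False matches are allowed. The algorithm pays for each key and each match, so its cost is
$$\sum_{i\in A}|U(i)|+\sum_{j\in B}|V(j)|+\sum_{i\in A,\,j\in B}|U(i)\cap V(j)|.$$
All other computation is free. Let $T(t)$ be the largest expected cost over inputs with $|A|=|B|=t$. CRoP corresponds to $U(i)=\{h_a(i)\}$ and $V(j)=\{(c-h_b(j))\bmod\kappa\}$.

**The densest small graph.** For $k\ge4$ put
$$m=\max_{u\ge3}\frac{\min(k,\lfloor u^2/4\rfloor)-1}{u-2}.\tag{1}$$
Let $v$ be the smallest maximizing integer $u$, and let $e=\min(k,\lfloor v^2/4\rfloor)$ and $\lambda=m-1$. Then $m=(e-1)/(v-2)\ge3/2$ and $v\ge4$.

| $k$ | 4, 5 | 6, 7 | 8 | 9, 10, 11 | $r^2$ |
|---|---|---|---|---|---|
| $e$ | 4 | 6 | 8 | 9 | $r^2$ |
| $2-1/m$ | 4/3 | 7/5 | 10/7 | 3/2 | $2r/(r+1)$ |

We call $k$ *exceptional* if $k=4q^2+5q+2$ for an integer $q\ge1$.

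**Lemma 1.** *If $k$ is not exceptional, then $v$ is the only maximizer in (1).*

*Proof.* With $s=u-2$, the ratio in (1) equals
$$1+\min\left(\frac{\lfloor s^2/4\rfloor}{s},\ \frac{k-1-s}{s}\right).$$
The first argument of the minimum is strictly increasing in $s$ and the second is strictly decreasing. Two maximizers must therefore be consecutive, say $s$ and $s+1$, with $\lambda s=\lfloor s^2/4\rfloor$ and $\lambda(s+1)=k-2-s$. Subtracting shows that $\lambda$ is an integer, and it is positive. The first equation then forces $s=4\lambda$, and the second gives $k=4\lambda^2+5\lambda+2$. ∎

## 5 Our approach

**The hash function.** Fix integers $0=d_0\le d_1\le\dots\le d_w$ with $d_w=O(\log(n\kappa))$. Draw the following $k$-wise independent functions, independently of each other:
$$\phi,\psi:[n]\to\{0,1\}^{d_w},\qquad F_\ell,G_\ell:[n]\times\{0,1\}^{d_\ell}\to\{0,1\}\quad(1\le\ell\le w).$$
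For a string $\sigma$, let $\sigma_\ell$ be its prefix of length $d_\ell$. Bit number $\ell$ of $h(i,j)$ is
$$F_\ell(i,\psi(j)_\ell)\oplus G_\ell(j,\phi(i)_\ell).\tag{2}$$
The function takes $O(\log\kappa)$ words to store and $O(\log\kappa)$ time to evaluate.

At *level* $\ell$, the prefixes $\phi(i)_\ell$ and $\psi(j)_\ell$ divide the rows and the columns into classes. A row class together with a column class is a *block*. Inside a block, the first $\ell$ bits of $h$ are additive.

**The algorithm.** Choose a level $\ell\ge0$ with $2^{-\ell}\ge p$. The first $\ell$ bits of the values in $I$ then form at most two different strings. For each such string $c$, do the following.

1. For every $i\in A$ and $\sigma\in\{0,1\}^{d_\ell}$, give row $i$ the key $\big(\phi(i)_\ell,\ \sigma,\ (F_u(i,\sigma_u))_{u\le\ell}\big)$.
2. For every $j\in B$ and $\rho\in\{0,1\}^{d_\ell}$, give column $j$ the key $\big(\rho,\ \psi(j)_\ell,\ c\oplus(G_u(j,\rho_u))_{u\le\ell}\big)$.
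3. Group equal keys. For each matched pair $(i,j)$, compute further bits of $h(i,j)$ until its membership in $I$ is decided, and report the pair if $h(i,j)\in I$.

When $I$ is a single value, this is a matching algorithm.

**Lemma 2.** *The algorithm is correct and runs in expected time*
$$O\Big(t\sum_{u=0}^{\ell}2^{d_u}+t^22^{-\ell}\Big).$$

*Proof.* Keys of $i$ and $j$ can agree only for $\rho=\phi(i)_\ell$ and $\sigma=\psi(j)_\ell$. By (2), these two keys agree exactly when $h(i,j)$ starts with $c$.

The third components of the keys are built level by level. Each string at level $u$ extends one from level $u-1$ by a single bit, so level $u$ costs $O(2^{d_u})$ per index. A hash table groups the keys in expected linear time.

Each $h(i,j)$ is uniform, so the expected number of matches is $O(t^22^{-\ell})$. For $u\ge\ell$, bit $u+1$ is needed only if the first $u$ bits agree with those of an endpoint of $I$. This has probability at most $2^{1-u}$, so the further bits also cost $O(t^22^{-\ell})$ in total. ∎

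**Parameters.** We take
$$d_\ell=\left\lceil\lambda\ell+\log\frac1{\theta b_\ell}\right\rceil\qquad(1\le\ell\le w),\tag{3}$$
where $\theta\in(0,1]$ is a small constant and the numbers $b_\ell\in(0,1]$ are chosen so that $d_\ell$ is nondecreasing. A large $b_\ell$ makes level $\ell$ cheap to use. The analysis shows how large the $b_\ell$ may be together.

## 6 Analysis

**Independence.** Fix a nonempty set $Z$ of at most $k$ entries, and partition its rows and its columns into classes. Let $s$ be the number of vertices of $Z$ minus the number of classes. Let $\xi$ be the sum, over all blocks, of the cycle rank (edges minus vertices plus components) of the part of $Z$ in the block. Put $s^*=v-2$.

**Lemma 3.** *We have $\xi\le\lambda s$. If $k$ is not exceptional and $s\notin\{0,s^*\}$, then $\xi\le\lambda s-1/s^*$.*

*Proof.* Let $C_1,\dots,C_g$ be the components of the block graphs that contain an edge, and let $v_a$ be the number of vertices of $C_a$. Pass to the finest partitions in which the rows of each $C_a$ lie in one class and the columns of each $C_a$ lie in one class. They refine the given partitions and produce the same components $C_a$, hence the same $\xi$.

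For the new partitions, let $x$ be the number of rows minus the number of row classes. Define $y$ likewise for columns, and put $s'=x+y\le s$. A block $P\times Q$ has cycle rank at most $(|P|-1)(|Q|-1)$, so
$$\xi\le xy\le\lfloor s'^2/4\rfloor.$$
Merging the rows and the columns of $C_a$ removes at most $v_a-2$ classes. Thus $s'\le\sum_a(v_a-2)$, and
$$\xi=|Z|-g-\sum_a(v_a-2)\le k-1-s'.$$
If $s'=0$, then $\xi=0$. Otherwise the two bounds give $\xi+s'+1\le\min(k,\lfloor(s'+2)^2/4\rfloor)$, and (1) yields $\xi\le\lambda s'\le\lambda s$.

For $s\ge1$, equality requires that $s'=s$ and that $s+2$ is a maximizer in (1). The second claim now follows from Lemma 1, because $\lambda s-\xi$ is an integer multiple of $1/s^*$. ∎

**Lemma 4.** *The function given by (2) and (3) is exactly 3-wise independent. It is $(k,O(\theta))$-independent in each of the following cases:*

*(a) $\sum_\ell b_\ell=O(1)$;*

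*(b) $k$ is not exceptional, the $b_\ell$ are nonincreasing, and $\sum_\ell b_\ell^{s^*}=O(1)$.*

*Proof.* Let $s_\ell$ and $\xi_\ell$ be the quantities above for the partitions at level $\ell$. Then $s_1\ge s_2\ge\cdots$.

Condition on $\phi$ and $\psi$. At level $\ell$, every vertex of $Z$ has a separate random bit for each block in which it has an edge, and (2) adds the bits of the two endpoints. These bits are independent, since $F_\ell$ and $G_\ell$ are each evaluated at no more than $k$ points. The $\ell$th bits of the entries of $Z$ are therefore uniform on a subspace of codimension $\xi_\ell$, independently for different levels.

Hence an assignment of values has conditional probability at most $\kappa^{-|Z|}2^{\sum_\ell\xi_\ell}$, and exactly $\kappa^{-|Z|}$ if all $\xi_\ell$ vanish. They vanish if $|Z|\le3$, and also if $s_1=0$. The relative error in either direction is thus at most
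$$\eta=\mathbb E\big[2^{\sum_\ell\xi_\ell}\,\mathbf 1(s_1\ge1)\big].$$

Consider a possible sequence of partitions with $s_1=s$, where $1\le s\le2k$. For $1\le u\le s$ let $\tau_u$ be the last level with $s_\ell\ge u$, so that $\tau_1\ge\dots\ge\tau_s$. The strings of vertices in the same class at level $\ell$ must agree in positions $d_{\ell-1}+1,\dots,d_\ell$. The sequence therefore has probability at most
$$\prod_\ell2^{-(d_\ell-d_{\ell-1})s_\ell}=\prod_u2^{-d_{\tau_u}}.$$
By (3) and the identity $\sum_u\tau_u=\sum_\ell s_\ell$, its contribution to $\eta$ is at most
$$\theta\prod_{u=1}^sb_{\tau_u}\cdot2^{-\sum_\ell(\lambda s_\ell-\xi_\ell)}.\tag{4}$$
The partitions change only when $s_\ell$ does, so only $O(1)$ sequences share the same $s$ and $\tau$.

In case (a), Lemma 3 bounds the last factor of (4) by 1. The sum over $\tau$ is then at most $\theta(\sum_\ell b_\ell)^s=O(\theta)$.

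In case (b), put $\tau_{s+1}=0$. There are $g_u=\tau_u-\tau_{u+1}$ levels with $s_\ell=u$. By Lemma 3, the last factor of (4) is at most $\prod_{u\ne s^*}2^{-g_u/s^*}$, whose sum over all choices of these $g_u$ is $O(1)$.

- If $s<s^*$, these $g_u$ determine $\tau$, and the total is $O(\theta)$.
- If $s\ge s^*$, they determine $\tau$ together with $\tau_{s^*}$. Monotonicity gives $\prod_ub_{\tau_u}\le b_{\tau_{s^*}}^{s^*}$, so the total is $O(\theta\sum_\ell b_\ell^{s^*})=O(\theta)$. ∎

**Theorem 1.** *Fix $k\ge4$ and $\varepsilon>0$.*

*(i) For all $n$, $\kappa$ and $t$ there is a $(k,\varepsilon)$-independent function that can be cropped, for sets of size at most $t$ and any interval, in expected time $O(t^{2-1/m}+pt^2)$.*

*(ii) Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing and satisfy*
$$\sum_{j\ge0}f(2^j)^{-(e-1)}<\infty.\tag{5}$$
*If $k$ is exceptional, assume the stronger condition $\sum_jf(2^j)^{-m}<\infty$. Then for all $n$ and $\kappa$ there is a single $(k,\varepsilon)$-independent function that can be cropped, for every $t$ and every interval, in expected time $O(t^{2-1/m}f(t)+pt^2)$.*

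*Proof.* In both parts we define a level $\ell_0$ and apply Lemma 2 with $\ell=\min(\ell_0,\lfloor\log(1/p)\rfloor)$. The time is then
$$O\Big(t\sum_{u\le\ell}2^{d_u}+t^22^{-\ell_0}+pt^2\Big).$$

(i) Take $\ell_0=\lfloor(\log t)/m\rfloor$ and $b_u=2^{-\lambda|u-\ell_0|/2}$. The $d_u$ are nondecreasing, and Lemma 4(a) gives the required independence for a small constant $\theta$. Moreover $\sum_{u\le\ell}2^{d_u}=O(2^{\lambda\ell_0})=O(t^{1-1/m})$ and $2^{-\ell_0}\le2t^{-1/m}$.

(ii) Replace $f(x)$ by $\min(f(x),x)$. This preserves convergence and ensures $d_w=O(w)$. Take $b_u=f(2^u)^{-m}$. Since $ms^*=e-1$, Lemma 4(b) applies when $k$ is not exceptional, and Lemma 4(a) applies otherwise.

Given $t$, take $\ell_0=\max(0,\lfloor\log(t^{1/m}/f(t))\rfloor)$, so that $2^{-\ell_0}\le2t^{-1/m}f(t)$. If $\ell=0$ the keys cost $O(t)$. Otherwise
$$\sum_{u\le\ell}2^{d_u}=O\big(2^{\lambda\ell_0}f(t)^m\big)=O\big(t^{1-1/m}f(t)\big).\qquad∎$$

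**A lower bound.** The next theorem says that the different input sizes draw on one bounded budget.

**Theorem 2.** *Let $k\ge4$ and $n\ge\kappa^k$, and let $h$ be $(k,\frac12)$-independent. Fix a value $c$. For each power of two $t\le n$, take any matching algorithm for $c$, with expected cost $T(t)$. Then*
$$\sum_t\left(\frac{t^{2-1/m}}{T(t)}\right)^{e-1}\le C_k,$$
*where $C_k$ depends only on $k$.*

*Proof.* Put $a=\lfloor v/2\rfloor\ge2$ and write $e=ab+r$ with $0\le r<a$. We have
$$a(\lceil v/2\rceil-1)=\lfloor(v-1)^2/4\rfloor<e\le a\lceil v/2\rceil,$$
where the strict inequality holds because $v-1$ would otherwise give a larger ratio in (1). So $v=a+b$ if $r=0$, and $v=a+b+1$ if $r>0$. In both cases $b\ge2$, since $v=4$ implies $e=4$.

Let $H$ be the complete bipartite graph on $a$ rows and $b$ columns, with one more column joined to the first $r$ rows if $r>0$. It has $v$ vertices and $e$ edges.

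*Step 1: a variable with bounded $b$th moment.* Our probability space consists of $h$, the coins of all the algorithms, and independent uniform rows $x_1,\dots,x_a$. Put
$$W(x,y)=\kappa\,\mathbf 1(h(x,y)=c),\qquad D_u=\frac1n\sum_y\prod_{i\le u}W(x_i,y),\qquad X=D_aD_r^{1/b},$$
with $D_0=1$. Then $\mathbb EX^b$ is $\kappa^e$ times the probability that all edges of a random image of $H$ have value $c$. Two rows or two columns of the image coincide with probability at most $v^2/n$. Otherwise the $e\le k$ entries are distinct. Hence
$$\mathbb EX^b\le\tfrac32+\kappa^ev^2/n=O(1).\tag{6}$$

*Step 2: small rectangles with large column degrees.* Fix $t$ and put $L=T(t)/t$. Each key defines a rectangle $P\times Q$, formed by the rows and columns that hold it. Write $\alpha=|P|/n$ and $\beta=|Q|/n$. Averaging over independent uniform $t$-sets $A$ and $B$ gives
$$\mathbb E\sum_{\text{keys}}(t\alpha+t\beta+t^2\alpha\beta)\le T(t).\tag{7}$$
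Cut each $P$ into at most $t\alpha+1$ parts of size at most $\lceil n/t\rceil$. The resulting pieces $P_z\times Q_z$ satisfy
$$\alpha_z\le2/t,\qquad\mathbb E\sum_z(\alpha_z+\beta_z)\le L.\tag{8}$$

Assign each entry of value $c$ to one piece containing it, and let $W_z$ be $W$ restricted to the entries assigned to $z$. Put $\delta=1/(4L)$, and set to zero every column $y$ of $W_z$ with $\frac1n\sum_xW_z(x,y)<\delta$.

Call the average entry of a matrix its *mass*. The expected mass of $W$ is at least $1/2$, and the expected mass removed is at most $\delta\,\mathbb E\sum_z\beta_z\le1/4$. Define $D_{z,u}$ like $D_u$, with $W_z$ in place of $W$. Then $D_u\ge\sum_zD_{z,u}$ for $u\ge1$. Also
$$\mathbb E\sum_zD_{z,1}\ge\tfrac14,\qquad\mathbb E_{x_u}D_{z,u}\ge\delta D_{z,u-1}\quad(u\ge2),\tag{9}$$
where the second bound holds because every nonzero column of $W_z$ has average at least $\delta$.

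*Step 3: $X$ is large on a rare event.* Let $\mathcal E_t$ be the event that some $P_z$ contains all of $x_1,\dots,x_a$. By (8),
$$\Pr[\mathcal E_t]\le\pi_t:=L(2/t)^{a-1}.$$
Put $\mu_t=\mathbb E[X\mathbf 1(\mathcal E_t)]$, and note that every $D_{z,a}$ vanishes outside $\mathcal E_t$.

If $r=0$, then (9) gives $\mu_t\ge\delta^{a-1}/4$. If $r\ge1$, then
$$\mu_t\ \ge\ \mathbb E\sum_zD_{z,a}D_{z,r}^{1/b}\ \ge\ \delta^{a-r}\,\mathbb E\sum_zD_{z,r}^{1+1/b}\ \ge\ \delta^{a-r}\,\frac{(\delta^{r-1}/4)^{1+1/b}}{\big(L(2/t)^{r-1}\big)^{1/b}}.$$
The second inequality averages over $x_{r+1},\dots,x_a$ using (9). The third is Hölder's inequality: $\mathbb E\sum_zD_{z,r}\ge\delta^{r-1}/4$ by (9), while the expected number of $z$ with $D_{z,r}\ne0$ is at most $\mathbb E\sum_z\alpha_z^r\le L(2/t)^{r-1}$.

In both cases $\mu_t^b=\Omega(L^{-(e-b)}t^{\max(r-1,0)})$. Since $(a-1)(b-1)+\max(r-1,0)=e-v+1$, the term we have to sum satisfies
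$$\gamma_t:=\left(\frac{t^{2-1/m}}{T(t)}\right)^{e-1}=\frac{t^{e-v+1}}{L^{e-1}}=O\!\left(\frac{\mu_t^b}{\pi_t^{b-1}}\right).\tag{10}$$

*Step 4: summing over $t$.* Let $X^*$ be the decreasing rearrangement of $X$, extended by zero to $(0,\infty)$, and let $M(\pi)=\int_0^\pi X^*$. Then $M$ is nondecreasing and $\mu_t\le M(\pi_t)$. As $b>1$, Hardy's inequality [HLP, Theorem 327] states that
$$\int_0^\infty\left(\frac{M(\pi)}{\pi}\right)^bd\pi\le\left(\frac b{b-1}\right)^b\mathbb EX^b.\tag{11}$$

Group the sizes $t$ by the integer $i$ with $2^{i-1}<\pi_t\le2^i$. Within a group, $T(t)/t=\Theta(2^it^{a-1})$, so
$$\gamma_t=\Theta(2^{-i(e-1)}t^{-\nu}),\qquad\nu=(a-1)(e-1)-(e-v+1)\ge v-2>0.$$
The sizes are powers of two, so the sum over a group is within a constant factor of its first term. By (10) it is therefore
$$O\big(M(2^i)^b2^{-i(b-1)}\big)=O\left(\int_{2^i}^{2^{i+1}}\left(\frac{M(\pi)}\pi\right)^bd\pi\right).$$
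Summing over $i$ and applying (11) and (6) finishes the proof. ∎

**Corollary 1.** *Fix $k\ge4$ and $0<\varepsilon\le\frac12$, and consider matching algorithms for $(k,\varepsilon)$-independent functions.*

*(i) For a given $t\le n$ and $n\ge\kappa^k$, the optimal cost is $\Theta(t^{2-1/m}+t^2/\kappa)$.*

*(ii) Let $k$ be nonexceptional and let $f\ge1$ be nondecreasing. The cost $O(t^{2-1/m}f(t)+t^2/\kappa)$ is attainable uniformly in $n$, $\kappa$ and $t$, with hash functions that do not depend on $t$, if and only if (5) holds.*

*Proof.* The upper bounds come from Theorem 1. For (i), keep one term in Theorem 2, that of the largest power of two not exceeding $t$; the cost of fixed key sets can only grow with the input. In addition, the expected number of entries of value $c$ is at least $t^2/(2\kappa)$.

For (ii), take $n=\kappa^k$. For $t\le\kappa$ the term $t^2/\kappa$ is dominated by the other one, so Theorem 2 gives $\sum_{j\le w}f(2^j)^{-(e-1)}=O(1)$. Now let $w\to\infty$. ∎

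For $k=4$ and $k=5$ we have $e-1=3$. The factor $f(t)=(\log2t)^\gamma$ is therefore attainable exactly when $\gamma>1/3$.

**Exact independence.** The slack $\varepsilon$ is essential for matching algorithms.

**Theorem 3.** *If $h$ is exactly 4-wise independent, $t\ge4$ and $n\ge\kappa^2t^4$, then every matching algorithm has $T(t)\ge t^2/4$.*

*Proof.* With $W$ as above, let $Y(x,y)=W(x,y)-1$. The entries of $Y$ are 4-wise independent with mean zero, second moment at most $\kappa$ and fourth moment at most $\kappa^3$. Its spectral norm therefore satisfies
$$\mathbb E\|Y\|^4\le\mathbb E\operatorname{tr}\big((YY^{\mathsf T})^2\big)\le2n^3\kappa^2+n^2\kappa^3\le3n^3\kappa^2.$$
By Markov's inequality, $\|Y\|\le2n/t$ with probability at least $3/4$, and the sum in (7) is at most $2T(t)$ with probability at least $1/2$. Fix an outcome where both hold.

The mass of $W$ restricted to any rectangle now differs from $\alpha\beta$ by at most $(2/t)\sqrt{\alpha\beta}\le(\alpha+\beta)/t$. In particular the total mass is at least $1-2/t\ge1/2$. The rectangles of the keys cover the support of $W$, so
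$$\frac12\le\sum_{\text{keys}}\Big(\alpha\beta+\frac{\alpha+\beta}t\Big)\le\frac{2T(t)}{t^2}.\qquad∎$$

## 7 Polynomial hashing: a case study

We now leave the class of matching algorithms and consider the standard $k$-wise independent function [WC]. Let $\kappa\le n^2$ and let $\mathbb F$ be the field with $2^{2\lceil\log n\rceil}$ elements. Encode $(i,j)$ as $x_i+y_j\in\mathbb F$, where $x_i$ carries $i$ in the first half of its bits and $y_j$ carries $j$ in the second half. Let $h(i,j)$ be the first $w$ bits of $P(x_i+y_j)$, for a uniformly random polynomial $P$ of degree less than $k$.

**Related work on the polynomial method.** The algorithm below applies known techniques. Grouping vectors and evaluating a low-degree polynomial by matrix multiplication is due to Williams [W] and Abboud, Williams and Yu [AWY]. Chan and Williams [CW] obtained exact counts in this way by working modulo a power of two, and isolating witnesses by sampling follows Seidel [Sei]. Williams and Yu [WY] treat the related problem of finding orthogonal vectors over finite fields.

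We use Coppersmith's theorem [Cop], in the form given in [W]: an $N\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix over a prime field can be multiplied with $N^2\operatorname{polylog}N$ arithmetic operations. A large enough prime gives exact products of integer matrices with $O(\log N)$-bit entries in time $N^2\operatorname{polylog}N$.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le k\le\log n$, $2\le t\le n$ and $\kappa\le n^2$. The polynomial hash function can be cropped without error in expected time*
$$(t^{2-\delta}+pt^2)\operatorname{polylog}n,\qquad\text{where }\ \delta=\frac{c_0}{\log(k\log n/\log t)}.$$

*Proof.* Put $\ell=\min(\lfloor\delta\log t\rfloor,\lfloor\log(1/p)\rfloor)$. If $\ell<2$, evaluate all entries. Otherwise, as in Section 5, it suffices to list the entries whose value starts with a given $\ell$-bit string $c$, and then to test them. Let $S_{ij}\in\{0,1\}$ indicate these entries.

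*A factorization.* Let $u_i\in\{0,1\}^d$ list the bits of $x_i,x_i^2,\dots,x_i^{k-1}$, so that $d\le4k\log n$. For fixed $j$, every bit of $P(x_i+y_j)$ is an affine function of $u_i$ over $\mathbb F_2$. Writing $h'(i,j)$ for the first $\ell$ bits of $h(i,j)$, we have
$$2^\ell S_{ij}=\sum_{\chi\in\{0,1\}^\ell}(-1)^{\chi\cdot(h'(i,j)\oplus c)}.$$
Each term has the form $\pm\prod_{a\in J}(1-2u_{i,a})$, where the sign and the set $J$ do not depend on $i$. Modulo $2^{2\ell+1}$, all monomials of degree above $2\ell$ vanish. Hence
$$2^\ell S_{ij}\equiv\langle\mathbf u_i,\mathbf v_j\rangle\pmod{2^{2\ell+1}},\tag{12}$$
where $\mathbf u_i$ lists the multilinear monomials of degree at most $2\ell$ in $u_i$, and $\mathbf v_j$ lists their reduced coefficients.

With $\Lambda=k\log n/\log t\ge2$, the length of these vectors is
$$R=\sum_{a\le2\ell}\binom da\le(6\Lambda/\delta)^{2\delta\log t}\le t^{0.05}$$
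for a small enough $c_0\le0.1$. All of them can be computed in time $t2^\ell R\operatorname{polylog}n$, which is within the claimed bound.

*Counting.* Pad $A$ to $t$ rows with zero vectors, and split it into $N=\lceil t/g\rceil$ groups of size at most $g=2^{\ell-2}$. Summed over any subset of a group, the left side of (12) is smaller than the modulus. Thus, given one subset of each group, an $N\times R$ by $R\times t$ product yields the exact number of ones of $S$ in each subset and each column. Since $N\ge\sqrt t$, we have $R\le N^{0.1}$, and the product takes time $t^22^{-\ell}\operatorname{polylog}n$. In particular we learn the number of ones in every column.

*Listing.* In one *round*, form the groups at random. Count the ones in each group and column. For each bit position, also count the ones among the rows of the group whose index has that bit set. Whenever a group has a single one in a column, these counts spell out its row. Perform $\lceil2\log t\rceil$ rounds, and then evaluate directly every column in which fewer ones have been found than its known total. The result is always correct.

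By pairwise independence and Chebyshev's inequality, a column has more than $2t/2^\ell$ ones with probability at most $2^\ell/t$. In any other column, a given one shares its group with another one with probability at most $(2t/2^\ell)(g/t)=1/2$ per round. Such a column is left incomplete with probability at most $1/t$. The expected number of direct evaluations is therefore $O(t2^\ell)$, again within the bound. ∎

**Comparison.** Take $\kappa=t$ and $n=t^k$, with $k$ fixed. Matching algorithms need $\Omega(t^{2-2/\sqrt k})$ even for approximate independence, because $m\ge\sqrt k/2$. Theorem 4 gives exact independence in time $t^{2-\Omega(1/\log k)}$. For large $k$, the restriction on the algorithm in Theorem 2 therefore cannot be dropped.

We do not know whether an unrestricted algorithm can beat the exponent $4/3$ for $k=4$. For exceptional $k$, our upper and lower bounds for a function serving all sizes still differ by a power of $\log t$.
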